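# Robust Safety of Commuting Linear Dynamical Systems via O-Minimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-path linear loop repeatedly applies one of the matrices $M_1,\dots,M_k$ to its state. Whether such a loop can reach a semialgebraic set is undecidable even when the matrices commute. We study the Robust Safety Problem: given a bounded semialgebraic set $S$ and a semialgebraic set $T$, is there $\varepsilon>0$ such that no orbit starting within $\varepsilon$ of $S$ enters $T$? Karimov proved this decidable for a single matrix. We prove it decidable for any number of commuting real algebraic matrices, in any dimension, assuming Schanuel's conjecture. The result is unconditional when the moduli of the non-zero eigenvalues are rational powers of one number, a class in which exact reachability is already undecidable. For eigenvalues of the form $2^a3^b$, the problem is Turing-equivalent to deciding whether an equation $P(y,2^y)=0$ has a solution in the unit cube. It becomes undecidable if $S$ may be unbounded, or if commutativity is weakened to nilpotency of class two.

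## 1 Introduction

Let $M_1,\dots,M_k$ be commuting $d\times d$ matrices with real algebraic entries, and consider the program

$$\textbf{while } x\notin T \textbf{ do } \bigl(x:=M_1x \ \textbf{ or }\ \cdots\ \textbf{ or }\ x:=M_kx\bigr),$$

where $T$ is semialgebraic. Its runs from $s$ visit points $M^ns$, where $M^n=M_1^{n_1}\cdots M_k^{n_k}$ for $n\in\mathbb N^k$. For $k=1$, deciding whether $T$ is reached is an open problem that contains the Skolem Problem. For general $k$ it is undecidable. Indeed, let $M_i$ add a constant coordinate $h=1$ to a counter $y_i$, and let $T$ be the zero set of a polynomial in $y$. This is Hilbert's tenth problem [14].

Karimov [10] showed that for $k=1$ the number-theoretic obstacles disappear if safety is required to survive a small perturbation of a bounded initial set. We ask whether robustness can remove undecidability as well. Write $B(S,\varepsilon)$ for the open $\varepsilon$-neighbourhood of $S$. We call an instance $(M_1,\dots,M_k,S,T)$ *robustly safe* if there is $\varepsilon>0$ such that

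$$M^n\cdot B(S,\varepsilon)\cap T=\varnothing\qquad\text{for all } n\in\mathbb N^k.$$

The *Robust Safety Problem* is to decide this property. The *rank* of an instance is the rank of the multiplicative group generated by the moduli of the non-zero eigenvalues of the $M_i$. Our main result is the following.

**Theorem 1.** *The Robust Safety Problem for commuting real algebraic matrices, bounded semialgebraic $S$ and semialgebraic $T$ is decidable*

*(a) unconditionally, for instances of rank at most one;*

*(b) for all instances, assuming Schanuel's conjecture.*

Neither $k$ nor $d$ is restricted. Part (a) allows arbitrary Jordan blocks and arbitrary arguments of eigenvalues. It thus covers systems that combine counters, doubling, halving and rotations, including the instances above. In both cases the largest safe $\varepsilon$ can be approximated to any precision (Corollary 12).

The restriction in (a) marks a real threshold. The *Exponential Root Problem* is to decide, given $P\in\mathbb Z[y_1,\dots,y_m,x_1,\dots,x_m]$, whether

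$$\exists y\in[0,1]^m\colon\ P(y_1,\dots,y_m,2^{y_1},\dots,2^{y_m})=0. \tag{1}$$

This is a bounded existential form of Tarski's exponential function problem. It is decidable under Schanuel's conjecture [12], and to our knowledge no unconditional algorithm is known.

**Theorem 2.** *Restricted to commuting real algebraic matrices whose eigenvalues have the form $2^a3^b$ with $a,b\in\mathbb Z$, and to bounded $S$, the Robust Safety Problem is Turing-equivalent to the Exponential Root Problem.*

The other hypotheses of Theorem 1 cannot be dropped either. Let $\mu$ be the *safety margin*, the supremum of all $\varepsilon\ge0$ such that no orbit from $B(S,\varepsilon)$ meets $T$.

**Theorem 3.** *The following are undecidable for unipotent integer matrices:*

*(a) whether $\mu\ge1$, for commuting matrices and singleton $S$;*

*(b) robust safety, for commuting matrices and unbounded semialgebraic $S$;*

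*(c) robust safety under all products of the matrices, for singletons $S,T$ and matrices that generate a nilpotent group of class two.*

The Decomposition Method of [10] writes $M=CD$, with $C$ a scaling and $D$ a rotation, and uses o-minimality to show that $C^{-n}T$ converges to a limit shape. With several matrices there is no single limit shape, and the integrality of $n$ matters at every scale. For example, take two counters as above. The target $y_1-y_2=1/2$ is robustly avoided, although arbitrarily large real exponents reach it. The target $y_1^2-2y_2^2=3$ contains no integer point, yet it is not robustly avoided, because its asymptotes have irrational slope.

We therefore introduce two kinds of certificates. One covers the unsafe real exponents by finitely many regions that contain no lattice point. The other exhibits a definable curve of unsafe exponents that accumulates on the lattice. The difficulty is that checking the second kind requires the rational linear relations among the asymptotic directions of the curve, and these directions may involve solutions of arbitrary exponential equations. Our main tool is a transfer theorem for exponential fields (Theorem 8). It shows that the directions can be assumed to span a space defined over an explicit field. It also shows that in rank one a valid certificate can be proved from a few elementary axioms for exponentiation. The algorithm searches for such a proof, and we obtain no complexity bound.

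**Related work.** For one matrix, robust safety was decided for hyperplane and halfspace targets by Akshay et al. [1], and for semialgebraic targets and bounded initial sets in [10]. The latter result is unconditional in every rank. See [5] for pseudo-orbits, and [15] for robust instances of termination.

Decidable problems for commuting matrices include multiplicative equations [2], termination with polyhedral cone guards [7], membership in matrix-exponential semigroups [16] and, under Schanuel's conjecture, the existence of a non-negative product [6]. We know of no earlier decision procedure for robust safety with several matrices and general semialgebraic targets.

Lemma 7 adapts the analysis of asymptotic flats by Peterzil and Starchenko [18], who describe the closure of an o-minimal set in a torus. Our safety certificates resemble the split cuts of integer programming [4]. The proof of Theorem 8 follows the embedding arguments of Ressayre [19] and of van den Dries, Macintyre and Marker [9]. The difference is that our embedding need not respect exponentiation on constants.

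## 2 Preliminaries

### 2.1 Notation and conventions

Norms and distances are Euclidean, with matrices treated as vectors. Semialgebraic sets are defined without parameters. For a subfield $K\subseteq\mathbb R$, a *$K$-subspace* of $\mathbb R^k$ is a subspace with a basis in $K^k$. We call $\mathbb Q$-subspaces *rational*, and write $L^{\mathbb Q}$ for the smallest rational subspace containing $L$.

### 2.2 Logical theories

By quantifier elimination, a semialgebraic set can be interpreted in any real closed field, and membership in it is preserved by embeddings between such fields. We use the compactness and completeness theorems and saturated elementary extensions.

For real algebraic $\rho\ge2$, let $\mathcal T_\rho$ be the theory of real closed fields $F$ with a function $\exp$ such that

- $\exp$ is an increasing isomorphism from $(F,+)$ onto $(F_{>0},\cdot)$;
- $\exp(1)=\rho$, and $\exp(y)>y$ for all $y$.

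We write $\log$ for the inverse of $\exp$. The axioms give $\log y=2\log\sqrt y<2\sqrt y$.

We regard $\mathbb R$ as a model with $\exp(y)=\rho^y$. This structure is o-minimal [21]. Hence it has definable choice, and definable functions of one variable are eventually monotone and $C^1$ [8].

### 2.3 Non-archimedean fields

Let $F$ be real closed. We write $\mathcal O$ for its finite elements, $\mathfrak o$ for its infinitesimals, $\operatorname{st}\colon\mathcal O\to\mathbb R$ for the standard part, and $\operatorname{val}$ for the valuation with ring $\mathcal O$. We write $y\prec y'$ if $y/y'\in\mathfrak o$.

Every archimedean subfield lies in a maximal one, $F_0$. The field $F_0$ is real closed and $\mathcal O=F_0\oplus\mathfrak o$. We identify $F_0$ with $\operatorname{st}(F_0)\subseteq\mathbb R$. If $F\models\mathcal T_\rho$, then $\exp(q)=\rho^q$ for rational $q$. By monotonicity, $\operatorname{st}(\exp y)=\rho^{\operatorname{st}y}$ for $y\in\mathcal O$.

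For $E\preceq E^*$, an element of $E^*$ is *$E$-infinite* if its absolute value exceeds every element of $E$. It is *$E$-infinitesimal* if its absolute value is below every positive element of $E$.

The next lemma is standard in non-standard analysis, where it is known as Goze's decomposition.

**Lemma 4.** *Every $t\in F^k$ can be written as $t=a+\sum_{i=1}^r\tau_iv_i+\nu$, where $a,v_i\in F_0^k$, the $v_i$ are linearly independent, $\nu\in\mathfrak o^k$, and the $\tau_i$ are positive with $\tau_1\succ\dots\succ\tau_r\succ1$. For $\xi\in F_0^k$, the number $\xi\cdot t$ is finite if and only if $\xi\cdot v_i=0$ for all $i$.*

*Proof.* If $t$ is finite, take $r=0$. Otherwise let $\tau_1=\max_j|t_j|$, and let $v_1\in F_0^k$ be infinitely close to $t/\tau_1$. The vector $t-\tau_1v_1$ is $\prec\tau_1$ and has at least one more zero coordinate than $t$. Repeat with this vector. The $v_i$ are in triangular form, so they are independent. In $\xi\cdot t$, the first non-zero term $\tau_i(\xi\cdot v_i)$ dominates. ∎

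### 2.4 Number theory

The multiplicative relations among given algebraic numbers are computable [13]. Baker's theorem says that $\mathbb Q$-linearly independent logarithms of algebraic numbers are linearly independent over $\overline{\mathbb Q}$. By the Gelfond–Schneider theorem, $\log_23$ is transcendental. See [3] for both.

Schanuel's conjecture says that $\mathbb Q(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})$ has transcendence degree at least $m$ whenever $z_1,\dots,z_m\in\mathbb C$ are $\mathbb Q$-linearly independent. It implies that the first-order theory of the real exponential field is decidable [12].

## 3 The Decomposition Method for commuting matrices

In Sections 3 and 5 we fix an instance with commuting matrices and bounded $S$.

### 3.1 Decomposing the updates

We may assume that the $M_i$ are invertible. Let $\Pi_i$ be the projection onto the image of $M_i^d$ along its kernel, which is a polynomial in $M_i$. The matrices $M_i'=M_i\Pi_i+I-\Pi_i$ are invertible and commute, and $M_i^{d+m}=M_i^d(M_i')^m$. Split $\mathbb N^k$ into finitely many pieces by prescribing, for each $i$, either a value $n_i<d$ or the condition $n_i\ge d$. On each piece, $M^n$ is a fixed matrix $Q$ times an arbitrary product of certain $M_i'$. The piece therefore gives an invertible instance with target $\{y\colon Qy\in T\}$ and no larger rank. The original instance is robustly safe exactly when all of these are.

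The multiplicative Jordan decomposition gives $M_i=U_iA_iD_i$. Here $U_i$ is unipotent, $A_i$ is diagonalisable with positive eigenvalues, and $D_i$ is diagonalisable with eigenvalues of modulus one. The factors are computable real polynomials in $M_i$, so they all commute.

Let $P_1,\dots,P_b$ be the projections onto the joint eigenspaces of the $A_i$. Write $A_i=\sum_j\alpha_{ij}P_j$ and $\Delta(x)=\sum_jx_jP_j$. The matrix $U^n=U_1^{n_1}\cdots U_k^{n_k}$ is a polynomial in $n$, so $U^t$ is defined for $t\in\mathbb R^k$.

Choose multiplicatively independent positive algebraic numbers $\rho,\gamma_1,\dots,\gamma_p$ such that every $\alpha_{ij}$ is a product of rational powers of them. In rank at most one we can take $p=0$ and $\rho\ge2$. Whenever $p>0$ we take $\rho=2$. From now on, $\exp$ and $\log$ have base $\rho$. Put

$$\ell_j(t)=\sum_it_i\log\alpha_{ij},\qquad C^t=U^t\,\Delta\bigl(\exp\ell_1(t),\dots,\exp\ell_b(t)\bigr).$$

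Then $C^{t+t'}=C^tC^{t'}$ and $M^n=C^nD^n$.

Let $\mathcal D$ be the closure of $\{D^n\colon n\in\mathbb Z^k\}$, a compact abelian group. Then

$$\Lambda=\{(n,D^n)\colon n\in\mathbb Z^k\}$$

is a discrete subgroup of $G=\mathbb R^k\times\mathcal D$, and $G/\Lambda$ is compact. Define

$$X_\varepsilon=\{(t,z)\in G\colon t_i\ge-\tfrac12\text{ for all }i,\text{ and } C^tz\cdot B(S,\varepsilon)\text{ meets }T\}.$$

These sets form a definable family and shrink as $\varepsilon$ decreases. The instance is robustly safe if and only if some $X_\varepsilon$ is disjoint from $\Lambda$. The next lemma shows that approaching $\Lambda$ is as good as meeting it.

**Lemma 5.** *Suppose that for every $\delta>0$ the identity lies in the closure of the image of $X_\delta$ in $G/\Lambda$. Then the instance is not robustly safe.*

*Proof.* Fix $\varepsilon>0$. As $S$ is bounded, there is $\delta\in(0,\frac12)$ such that $C^hu\cdot B(S,\delta)\subseteq B(S,\varepsilon)$ whenever $\|h\|,\|u-I\|<\delta$. By assumption $(n+h,D^nu)\in X_\delta$ for some such $h,u$ and some $n\in\mathbb Z^k$. Then $n\in\mathbb N^k$, and $M^nC^hu\cdot B(S,\delta)$ meets $T$. Hence so does $M^n\cdot B(S,\varepsilon)$. ∎

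### 3.2 Applications of transcendence theory

Let $\kappa_i=\log\gamma_i$, and let $K\subseteq\mathbb R$ be the real closure of $\mathbb Q(\kappa_1,\dots,\kappa_p)$. The forms $\ell_j$ have coefficients in $K$. We work under two hypotheses.

- **(H1)** The numbers $\kappa_1,\dots,\kappa_p$ are algebraically independent.
- **(H2)** Suppose $\theta_1,\dots,\theta_m\in\mathbb R$ are $\mathbb Q$-linearly independent, and each $e^{\mathbf i\theta_j}$ lies in the group generated by the eigenvalues of the $D_i$. Then the $\theta_j$ are $K$-linearly independent.

These hold in the three situations that concern us.

1. If $p=0$, then (H1) is vacuous and (H2) follows from Baker's theorem.
2. In general, $\ln\rho$, the $\ln\gamma_i$ and the $\mathbf i\theta_j$ are $\mathbb Q$-linearly independent and have algebraic exponentials. Under Schanuel's conjecture they are algebraically independent, which gives both hypotheses.
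3. If all eigenvalues have the form $2^a3^b$, take $\rho=2$, $p=1$ and $\gamma_1=3$. Then (H1) is the transcendence of $\log_23$. Since all $D_i=I$, (H2) is trivial.

By (H1), $K$ is a computable ordered field. Finitely many of its elements lie in a computable finite extension of the rational function field $\mathbb Q(\kappa)$. Their $\mathbb Q$-linear relations can thus be found by comparing coefficients. In particular, $L^{\mathbb Q}$ is computable from a $K$-subspace $L$.

Also by (H1), every $F\models\mathcal T_\rho$ contains a canonical copy of $K$. The elements $\log\gamma_i\in F$ have standard parts $\kappa_i$, so they generate an ordered field isomorphic to $\mathbb Q(\kappa)$, and we take its real closure in $F$. Each element of $K$ is defined by the same formula in all models. Thus $X_\varepsilon$ and all $K$-subspaces can be interpreted in every model of $\mathcal T_\rho$.

For a rational subspace $W$, let $\mathcal D_W$ be the closure of $\{D^n\colon n\in W\cap\mathbb Z^k\}$. For a single rotation matrix, the closure of its powers is a computable semialgebraic group, by Kronecker's theorem and [13]; see [10]. Taking products over a basis of $W\cap\mathbb Z^k$ shows the same for $\mathcal D_W$, and in particular for $\mathcal D$. Put

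$$\Lambda_{W,n}=(n+W)\times D^n\mathcal D_W,\qquad \Lambda_W=\bigcup_{n\in\mathbb Z^k}\Lambda_{W,n}.$$

The set $\Lambda_{W,n}$ depends only on $n$ modulo $W\cap\mathbb Z^k$. Only finitely many such classes lie within a given distance of $W$. Hence $\Lambda_W$ is closed, and it is the closure of the group $\Lambda\cdot(W\times\{I\})$.

**Lemma 6.** *If $L$ is a $K$-subspace and $W=L^{\mathbb Q}$, then $\Lambda\cdot(L\times\{I\})$ is dense in $\Lambda_W$.*

*Proof.* By Pontryagin duality, it suffices to show that a character $(t,z)\mapsto e^{\mathbf i\xi\cdot t}\chi(z)$ of $G$ that is trivial on $\Lambda$ and on $L\times\{I\}$ satisfies $\xi\perp W$.

After simultaneous diagonalisation, $\chi$ is a monomial in the diagonal entries. So each $e^{\mathbf i\xi_j}=\chi(D_j)^{-1}$ lies in the group from (H2). Choose a maximal $\mathbb Q$-linearly independent set $\theta_1,\dots,\theta_m$ of coordinates of $\xi$, and write $\xi=\sum_j\theta_jq_j$ with $q_j\in\mathbb Q^k$. For $v\in L\cap K^k$ we have $\sum_j\theta_j(q_j\cdot v)=0$, so (H2) gives $q_j\cdot v=0$ for all $j$. Each $q_j$ is thus orthogonal to $L$ and, being rational, to $W$. ∎

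### 3.3 Certificates and o-minimality

For a rational subspace $W$ and an integer $N\ge1$, define the *gap*

$$\Gamma(W,N)=\{(t,z)\in G\colon \operatorname{dist}(t,W)\le N,\ \operatorname{dist}((t,z),\Lambda_W)\ge1/N\}.$$

Only the finitely many sets $\Lambda_{W,n}$ with $\operatorname{dist}(n,W)\le N+1$ matter here. So a gap is a computable semialgebraic set. It is disjoint from $\Lambda$.

A *safety certificate* is a sentence stating that $X_{1/N}$, for a given $N$, is contained in a given finite union of gaps. If one is true in $\mathbb R$, the instance is robustly safe.

Now let $n\in\mathbb Z^k$, let $L$ be a $K$-subspace, and put $W=L^{\mathbb Q}$. The *unsafety certificate* $\psi_{n,L}$ is the following sentence. There exist $(a,z_0)\in\Lambda_{W,n}$ and a basis $v_1,\dots,v_r$ of $L$ such that, for every $\varepsilon>0$, there are $t,z,\tau_1,\dots,\tau_r$ with

$$(t,z)\in X_\varepsilon,\quad \Bigl\|t-a-\sum_i\tau_iv_i\Bigr\|<\varepsilon,\quad \|z-z_0\|<\varepsilon,\quad \varepsilon\tau_i>\tau_{i+1}\ \ (1\le i\le r), \tag{2}$$

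where $\tau_{r+1}=1$. The vectors $v_i$ need not have coordinates in $K$. Both kinds of certificates can be effectively enumerated.

**Lemma 7.** *If $\psi_{n,L}$ is true in $\mathbb R$, the instance is not robustly safe.*

*Proof.* By definable choice, take $t,z,\tau_i$ in (2) to be definable functions of $\varepsilon$. Let $c(\varepsilon)$ be the class of $(\sum_i\tau_i(\varepsilon)v_i,I)$ in $Y=G/\Lambda$. Let $\Omega\ne\varnothing$ be the set of limit points of $c$ as $\varepsilon\to0$. Let $Y_j$ be the closure of the image of $\operatorname{span}(v_1,\dots,v_j)\times\{I\}$ in $Y$. We show by induction on $j$ that $\Omega$ is invariant under $Y_j$. The case $j=0$ is trivial.

Modulo $Y_{j-1}$, the curve $c$ is the image of $\sum_{i\ge j}\tau_iv_i$. Since $\tau_j\to\infty$, we can use $u=\tau_j$ as the parameter for small $\varepsilon$. For $i>j$, write $\tau_i=f_i(u)$, so that $f_i(u)/u\to0$. By o-minimality $f_i'$ has a limit in $[-\infty,\infty]$, and this limit must be $0$. Hence, for fixed $h\in\mathbb R$, replacing $u$ by $u+h$ changes $\sum_{i\ge j}\tau_iv_i$ by $hv_j+o(1)$.

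The limit set of $c$ in $Y/Y_{j-1}$ is therefore invariant under $\mathbb Rv_j$ and, being closed, under $Y_j$. By compactness this limit set is the image of $\Omega$. By the induction hypothesis, $\Omega$ is its full preimage. This completes the induction.

As $\Omega\subseteq Y_r$, we get $\Omega=Y_r$. By Lemma 6, $Y_r=\Lambda_W/\Lambda$, and this group contains the class of $(a,z_0)^{-1}$. So the identity of $Y$ is a limit point of the classes of $(t(\varepsilon),z(\varepsilon))$, and Lemma 5 applies. ∎

## 4 A transfer theorem for exponential fields

Let $F\models\mathcal T_\rho$, with maximal archimedean subfield $F_0$. A *monomial group* is a subgroup $\mathfrak M\supseteq1+\mathfrak o$ of $F_{>0}$ such that $F_{>0}$ is the direct product of $(F_0)_{>0}$ and $\mathfrak M$. The group $F_{>0}$ is a $\mathbb Q$-vector space. Hence any $\mathbb Q$-subspace that contains $1+\mathfrak o$ and meets $(F_0)_{>0}$ trivially extends to a monomial group.

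The next theorem lets us move the constants of $F$ by an arbitrary embedding of ordered fields, while almost preserving the logarithms of all monomials.

**Theorem 8.** *Let $F,E\models\mathcal T_\rho$, let $\mathfrak M$ be a monomial group of $F$, and let $\sigma\colon F_0\to E$ be an embedding of ordered fields. There are $E^*\succeq E$ and an embedding of ordered fields $\Phi\colon F\to E^*$ extending $\sigma$ such that*

*(i) $\Phi$ maps infinitesimals to $E$-infinitesimals;*

*(ii) $\log\Phi(\mathfrak m)-\Phi(\log\mathfrak m)$ is $E$-infinitesimal for every $\mathfrak m\in\mathfrak M$.*

*Proof.* Let $E^*\succeq E$ be $(|E|+|F|)^+$-saturated. Let $\mathcal O'$ be the convex hull of $E$ in $E^*$, and let $\mathfrak o'$ be the set of $E$-infinitesimals. Since $E$ is closed under $\exp$ and $\log$, the logarithm maps the positive units of $\mathcal O'$ onto $\mathcal O'$, and $1+\mathfrak o'$ onto $\mathfrak o'$.

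Call $(H,\Phi)$ *admissible* if $H$ is a real closed field with $F_0\subseteq H\subseteq F$, the map $\Phi\colon H\to E^*$ is an embedding of ordered fields extending $\sigma$, and:

- **(A1)** $\Phi(H\cap\mathfrak o)\subseteq\mathfrak o'$;
- **(A2)** for every $\mathfrak m\in H\cap\mathfrak M$ there is $h\in H$ with $\log\mathfrak m-h\in\mathfrak o$ and $\log\Phi(\mathfrak m)-\Phi(h)\in\mathfrak o'$.

The pair $(F_0,\sigma)$ is admissible. By Zorn's lemma there is a maximal admissible pair $(H,\Phi)$, and it suffices to show that $H=F$.

By (A1), $\Phi$ maps finite elements into $\mathcal O'$ and infinite elements to $E$-infinite ones. By (A2), every $g\in H_{>0}$ has some $h_g\in H$ with

$$\log g\in h_g+\mathcal O,\qquad \log\Phi(g)\in\Phi(h_g)+\mathcal O'. \tag{3}$$

*Step 1: for every $y\in F\setminus H$ there is $h\in H$ with $\operatorname{val}(y-h)\notin\operatorname{val}H$.*

Suppose not. Polynomials over $H$ split into factors $Y-h$ and $(Y-h)^2+h'^2$, up to a constant. It follows that $H(y)$, and hence its real closure $H'$, has the same value group as $H$. By saturation, the image of the cut of $y$ over $H$ is realised in $E^*$, so $\Phi$ extends to $H'$.

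Every positive element of $H'$ has the form $g(1+\nu)$ with $g\in H$ and $\nu\in H'\cap\mathfrak o$. In particular, each infinitesimal of $H'$ is bounded by an infinitesimal of $H$, which gives (A1). For $\mathfrak m=g(1+\nu)\in\mathfrak M$ we have $g\in\mathfrak M$, and the witness of (A2) for $g$ also works for $\mathfrak m$. This contradicts maximality.

*Step 2: adjoining monomials.* We show that there are no non-empty families $(\mathfrak m_i)$ in $\mathfrak M$ and $(\mathfrak m_i')$ in $E^*_{>0}$ with the following properties.

- **(B1)** For every $g\in H_{>0}$ and every non-zero finitely supported rational tuple $(q_i)$, the element $\log(g\prod_i\mathfrak m_i^{q_i})$ is infinite, and $\log(\Phi(g)\prod_i(\mathfrak m_i')^{q_i})$ is $E$-infinite with the same sign.
- **(B2)** Each $\mathfrak m_i$ has a witness for (A2) in the field generated by $H$ and the family, when $\Phi$ is extended by $\mathfrak m_j\mapsto\mathfrak m_j'$.

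Suppose such families exist. By (B1), in any non-zero polynomial over $H$ evaluated at the $\mathfrak m_i$, one term dominates all the others, and the corresponding term dominates in $E^*$. So $\mathfrak m_i\mapsto\mathfrak m_i'$ does extend $\Phi$ to an embedding of ordered fields. It extends further to the real closure $H'$, which properly contains $H$.

Every positive element of $H'$ has the form $g\prod_i\mathfrak m_i^{q_i}(1+\nu)$ with $g\in H$ and $\nu\in H'\cap\mathfrak o$. Thus (B1), together with (A1) for $H$, gives (A1) for $H'$. Condition (A2) holds on $H\cap\mathfrak M$, on the $\mathfrak m_i$, and on the elements $1+\nu$, for which $h=0$ works. It is preserved by products and rational powers, so it holds on $H'\cap\mathfrak M$. This contradicts maximality.

*Step 3: $\operatorname{val}(\exp h)\in\operatorname{val}H$ for every $h\in H$.*

Suppose not, and write $\exp h=c\,\mathfrak m$ with $c\in F_0$ and $\mathfrak m\in\mathfrak M$. Since $\log c\in F_0+\mathfrak o$, there is $h_1\in H$ with $\log\mathfrak m-h_1\in\mathfrak o$. Put $\mathfrak m'=\exp\Phi(h_1)$, so that (B2) holds.

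Let $g\in H_{>0}$ and $q\in\mathbb Q\setminus\{0\}$. The element $\log(g\mathfrak m^q)$ is infinite, because $\operatorname{val}\mathfrak m$ lies outside the divisible group $\operatorname{val}H$. By (3), it belongs to $h_g+qh_1+\mathcal O$, and its counterpart belongs to $\Phi(h_g+qh_1)+\mathcal O'$. So (B1) holds, contradicting Step 2.

*Step 4: $H=F$.*

Otherwise, Step 1 yields an infinite $y_0\in\mathfrak M$ with $\operatorname{val}y_0\notin\operatorname{val}H$. Given such an element $y_i$, Step 3 shows that $\log y_i\notin H+\mathcal O$. By Step 1 we can therefore write

$$\log y_i=h_i+c_iy_{i+1},$$

where $h_i\in H$, $c_i\in F_0\setminus\{0\}$, and $y_{i+1}\in\mathfrak M$ is again infinite with $\operatorname{val}y_{i+1}\notin\operatorname{val}H$.

For $g\in H_{>0}$, the product $gy_i$ is either infinite or infinitesimal. Say that $y'\in E^*_{>0}$ *matches* $y_i$ if, for every such $g$, the product $\Phi(g)y'$ is $E$-infinite in the first case and $E$-infinitesimal in the second. A matching element exists by saturation. Indeed, if $gy_i$ is infinite and $\tilde gy_i$ is infinitesimal, then $\Phi(g/\tilde g)$ is $E$-infinite, so these requirements are finitely satisfiable. Matching has the following consequence.

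> (†) Let $y'$ match $y_i$, and let $h\in H$ and $c\in F_0\setminus\{0\}$. One summand of $h+cy_i$ dominates the other, and the corresponding summand of $\Phi(h)+\sigma(c)y'$ dominates by an $E$-infinite factor. The first sum is infinite, and the second is $E$-infinite with the same sign.

By (3) and (†), if $y'$ matches $y_{i+1}$, then $\exp(\Phi(h_i)+\sigma(c_i)y')$ matches $y_i$. Working backwards from an arbitrary index, and then using saturation, we obtain a sequence $(y_i')$ such that $y_i'$ matches $y_i$ and

$$\log y_i'=\Phi(h_i)+\sigma(c_i)y_{i+1}'\qquad\text{for all } i.$$

These two sequences satisfy (B2).

By (†), $y_{i+1}/\log y_i\in\mathcal O$ and $y_{i+1}'/\log y_i'\in\mathcal O'$. Since $\log y<2\sqrt y$, we get $y_{i+1}/y_i\in\mathfrak o$ and $y'_{i+1}/y'_i\in\mathfrak o'$. Now let $q_j$ be the first non-zero entry of a tuple $(q_i)$, and put $h=h_g+\sum_iq_ih_i$. Then

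$$\log\Bigl(g\prod_iy_i^{q_i}\Bigr)\in h+q_jc_jy_{j+1}(1+\mathfrak o)+\mathcal O,$$

$$\log\Bigl(\Phi(g)\prod_i(y_i')^{q_i}\Bigr)\in\Phi(h)+q_j\sigma(c_j)y'_{j+1}(1+\mathfrak o')+\mathcal O'.$$

By (†), condition (B1) holds. This contradicts Step 2. ∎

## 5 Proof of Theorem 1

We continue to assume (H1) and (H2). If $p=0$, let $\mathcal T=\mathcal T_\rho$. If $p>0$, let $\mathcal T$ consist of $\mathcal T_2$ and all sentences of the form (1) that are true in $\mathbb R$. In both cases $\mathbb R\models\mathcal T$. We will show that $\mathcal T$ always proves a certificate of one of the two kinds.

The first lemma uses the perturbation of the initial point to absorb the error in Theorem 8.

**Lemma 9.** *In the setting of Theorem 8, suppose that $K\subseteq F_0$ and that $\sigma$ is the identity on $K$. Let $(t,z)\in X_\varepsilon$ in $F$, with $\varepsilon$ infinitesimal. Write $\exp\ell_j(t)=c_j\mathfrak m_j$ with $c_j\in F_0$ and $\mathfrak m_j\in\mathfrak M$, and put $\delta_j=\log\sigma(c_j)-\Phi(\log c_j)$.*

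*(a) If all $\delta_j$ are infinitesimal, then $(\Phi t,\Phi z)\in X_{\varepsilon'}$ for every rational $\varepsilon'>0$.*

*(b) If all $\delta_j$ are zero, then $(\Phi t,\Phi z)\in X_{\varepsilon'}$ for every positive $\varepsilon'\in E$.*

*Proof.* Let $x_j=\exp\ell_j(t)$ and $u_j=\Phi(x_j)/\exp\ell_j(\Phi t)$. Since $\Phi$ fixes $K$, we have $\ell_j(\Phi t)=\Phi(\log x_j)$. Hence

$$\log u_j=\delta_j+\bigl(\log\Phi(\mathfrak m_j)-\Phi(\log\mathfrak m_j)\bigr).$$

So $u_j-1$ is infinitesimal in case (a) and $E$-infinitesimal in case (b).

Choose $s\in B(S,\varepsilon)$ with $U^t\Delta(x)zs\in T$. This condition is semialgebraic in $t,x,z,s$, so $\Phi$ preserves it. That is,

$$C^{\Phi t}\,(\Phi z)\,\Delta(u)\,(\Phi s)\in T.$$

As $S$ is bounded, the distance from $\Delta(u)(\Phi s)$ to $S$ is infinitesimal in case (a) and $E$-infinitesimal in case (b). ∎

**Lemma 10.** *If $\mathcal T$ proves no safety certificate, then some $\psi_{n,L}$ is true in $\mathbb R$.*

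*Proof.* By compactness, there are $F\models\mathcal T$, a positive infinitesimal $\varepsilon\in F$, and a point $(t,z)\in X_\varepsilon$ that lies in no gap. Choose $F_0\supseteq K$, and write $t=a+\sum_i\tau_iv_i+\nu$ as in Lemma 4. Let $L$ be the smallest $K$-subspace of $\mathbb R^k$ containing all the $v_i$, and let $W=L^{\mathbb Q}$.

The distance from $t$ to $W$ is finite. For all large $N$, the point $(t,z)$ avoids $\Gamma(W,N)$, so it is within $1/N$ of some $\Lambda_{W,n}$. Only finitely many of these sets can occur. Hence $(t,z)$ is infinitely close to a single $\Lambda_{W,n}$.

The $v_i$ may span a proper subspace of $L$. We remedy this by perturbing all constants that are transcendental over $K$. Let $\mathcal B$ be a transcendence basis of $F_0$ over $K$. Choose $E\succeq\mathbb R$ containing infinitesimals $(\eta_\beta)_{\beta\in\mathcal B}$ that are algebraically independent over $\mathbb R$. The map $\beta\mapsto\beta+\eta_\beta$ preserves the signs of polynomials over $K$. It therefore extends to an embedding of ordered fields $\sigma\colon F_0\to E$ over $K$.

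The fields $\sigma(F_0)$ and $\mathbb R$ are algebraically independent over $K$. Since $K$ is real closed, it is algebraically closed in $\sigma(F_0)$, so $\sigma(F_0)/K$ is a regular extension. Hence $\sigma(F_0)$ and $\mathbb R$ are linearly disjoint over $K$ [11, Ch. VIII, §4]. We claim that, for $\xi\in\mathbb R^k$,

$$\xi\cdot\sigma(v_i)=0\text{ for all }i\iff\xi\perp L. \tag{4}$$

The space $L^\perp$ is spanned by the vectors of $K^k$ that are orthogonal to all the $v_i$, which gives the implication from right to left. Conversely, write $\xi=\sum_j\lambda_j\xi_j$ with $\xi_j\in K^k$ and $K$-linearly independent $\lambda_j\in\mathbb R$. From $\sum_j\lambda_j\sigma(\xi_j\cdot v_i)=0$, linear disjointness gives $\xi_j\cdot v_i=0$ for all $i,j$. This proves (4).

Apply Theorem 8 with any monomial group, and put $t'=\Phi t$ and $z'=\Phi z$. Embeddings of ordered fields preserve standard parts. So both $\log\sigma(c_j)$ and $\Phi(\log c_j)$ in Lemma 9 have standard part $\log_\rho c_j$. By part (a) of that lemma, $(t',z')\in X_{\varepsilon'}$ for every real $\varepsilon'>0$. Moreover, $(t',z')$ is still infinitely close to $\Lambda_{W,n}$.

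For $\xi\in\mathbb R^k$, the number $\xi\cdot t'$ differs by a finite amount from

$$\sum_i\Phi(\tau_i)\,\bigl(\xi\cdot\sigma(v_i)\bigr).$$

The coefficients $\xi\cdot\sigma(v_i)$ lie in $E$, while $\Phi(\tau_r)$ and the ratios $\Phi(\tau_i)/\Phi(\tau_{i+1})$ are $E$-infinite. So the sum is infinite unless all its coefficients vanish. By (4), $\xi\cdot t'$ is finite if and only if $\xi\perp L$.

Now apply Lemma 4 to $t'$ in $E^*$, with maximal archimedean subfield $\mathbb R$. We obtain $t'=a'+\sum_i\tau_i'v_i'+\nu'$, and the $v_i'$ form a basis of $L$. Let $z_0=\operatorname{st}z'$. Since $L\subseteq W$, the real point $(a',z_0)$ is infinitely close to the closed set $\Lambda_{W,n}$, and hence belongs to it.

For every real $\varepsilon'>0$, the elements $t',z',\tau_i'$ satisfy (2) in $E^*$ with parameters $\varepsilon',a',z_0,v_i'$. As $\mathbb R\preceq E^*$, these conditions also have a real solution. Thus $\psi_{n,L}$ is true in $\mathbb R$. ∎

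**Lemma 11.** *If $\psi_{n,L}$ is true in $\mathbb R$, then $\mathcal T$ proves it.*

*Proof.* By the completeness theorem, it suffices to show that $\psi_{n,L}$ holds in every $(2^{\aleph_0})^+$-saturated model $E$ of $\mathcal T$. Let $a,z_0,v_i$ be real witnesses. Take a non-archimedean $F\succeq\mathbb R$, with $F_0=\mathbb R$, and choose $t,z,\tau_i$ in $F$ satisfying (2) for an infinitesimal $\varepsilon$. We choose $\sigma\colon\mathbb R\to E$ and $\mathfrak M$ so that all $\delta_j$ in Lemma 9 vanish.

*Case I: $p=0$.* By saturation there is an embedding of ordered fields $\sigma\colon\mathbb R\to E$. It fixes $K$, which here is the field of real algebraic numbers.

Let $\xi\in\mathbb Q^k$. If $\xi\perp L$, then $\xi\perp W$, and $\xi\cdot(t-n)$ is infinitesimal because $a-n\in W$. Otherwise $\xi\cdot(t-n)$ is infinite. So the elements $\exp(\xi\cdot(t-n))$, together with $1+\mathfrak o$, generate a $\mathbb Q$-subspace of $F_{>0}$ that meets $\mathbb R_{>0}$ trivially. Extend it to a monomial group $\mathfrak M$.

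Since $p=0$, the forms $\ell_j$ have rational coefficients. Hence $\mathfrak m_j=\exp\ell_j(t-n)$ and $c_j=\rho^{\ell_j(n)}$, with $\ell_j(n)\in\mathbb Q$. It follows that $\delta_j=0$.

*Case II: $p>0$.* We claim that $\sigma$ can be chosen to commute with $\exp$. By saturation, it suffices to solve in $E$ any finite system of polynomial equations and strict inequalities over $\mathbb Q$, in unknowns $r_i$ and $2^{r_i}$, that has a real solution.

Guided by that solution, write each $r_i$ as a fixed integer plus a variable in $[0,1]$. Replace each inequality $q>0$ by $Nq=1+N'y$, with a fresh variable $y\in[0,1]$ and suitable positive integers $N,N'$. Summing squares and clearing denominators gives a true sentence of the form (1). It belongs to $\mathcal T$, so the system has a solution in $E$. This proves the claim.

Such a $\sigma$ fixes $K$, and $\delta_j=0$ for any monomial group.

In both cases, apply Theorem 8, and let $\varepsilon'\in E$ be positive. By Lemma 9(b) and the inequality $\Phi(\varepsilon)<\varepsilon'$, the elements $\Phi t,\Phi z,\Phi\tau_i$ satisfy (2) in $E^*$ with parameters $\varepsilon',\sigma a,\sigma z_0,\sigma v_i$. These parameters lie in $E$ and $E\preceq E^*$, so there is also a solution in $E$. Finally, $(\sigma a,\sigma z_0)\in\Lambda_{W,n}$ and the $\sigma v_i$ form a basis of $L$, since these conditions are semialgebraic over $K$. Thus $E\models\psi_{n,L}$. ∎

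**The algorithm.** Enumerate the consequences of $\mathcal T$ until a certificate appears. Answer "robustly safe" for a safety certificate, and "not robustly safe" for an unsafety certificate. Since $\mathbb R\models\mathcal T$, the answer is correct by Section 3.3. By Lemmas 10 and 11, the search terminates.

In rank at most one we have $p=0$. Then (H1) and (H2) hold and $\mathcal T=\mathcal T_\rho$ is recursive, which proves Theorem 1(a). Under Schanuel's conjecture, (H1) and (H2) hold for every instance, and $\mathcal T$ is recursive by [12]. This proves Theorem 1(b). ∎

**Corollary 12.** *Consider commuting matrices and bounded $S$, and assume either that the rank is at most one or that Schanuel's conjecture holds.*

*(a) For rational $r\ge0$, it is decidable whether $\mu>r$. If $S$ and $T$ are non-empty, $\mu$ can be approximated from both sides to any precision.*

*(b) Robust safety remains decidable when the admissible sequences of updates are restricted to a given context-free language.*

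*Proof.* For $r>0$, we have $\mu>r$ exactly when the instance with initial set $B(S,r)$ is robustly safe. If $S$ and $T$ are non-empty, then $\mu\le\operatorname{dist}(S,T)$, and bisection gives (a).

For (b), Parikh's theorem [17] effectively writes the admissible exponents as a finite union of sets $n^{(0)}+\mathbb Nn^{(1)}+\dots+\mathbb Nn^{(l)}$. Each such set gives an instance of no larger rank, with matrices $M^{n^{(1)}},\dots,M^{n^{(l)}}$ and target $\{y\colon M^{n^{(0)}}y\in T\}$. ∎

## 6 The limits of decidability

### 6.1 Proof of Theorem 2

For eigenvalues of the form $2^a3^b$, hypotheses (H1) and (H2) hold unconditionally. The algorithm of Section 5 then needs only an oracle for the Exponential Root Problem, to list the axioms of $\mathcal T$.

For the converse, let $P$ be as in (1), and put $\kappa=\log_23$. We use coordinates $h,w$ and $a_j,b_j,x_j$ for $0\le j\le m$. For each $j$ there are two updates:

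$$(a_j,x_j):=(a_j+h,\ 2x_j)\qquad\text{and}\qquad(b_j,x_j):=(b_j+h,\ x_j/3).$$

All these updates commute, and their eigenvalues lie in $\{1,2,1/3\}$. Let $S=\{s\}$, where $s$ has $h=1$, all $x_j=1$, and all other coordinates zero. Let $T$ be defined by

$$h=1,\qquad 0<w<1,\qquad wb_0\ge1+\sum_{j\ge1}|b_j|,\qquad 1\le x_0\le2,$$

together with the existence of $y\in[0,1]^m$ and $x'\in\mathbb R^m$ such that

$$P(y,x')=0,\qquad |a_j-b_ja_0/b_0-y_j|<w,\qquad |x_j-x_j'|<w\qquad(1\le j\le m).$$

The idea is that $a_0/b_0$ approximates $\kappa$ so well that $T$ can see both $a_j-\kappa b_j$ and its exponential $x_j$.

Suppose that an orbit from $B(s,\varepsilon)$, with $\varepsilon<1/2$, enters $T$. As $h$ and $w$ never change, $h=1$ throughout and $w<\varepsilon$. Each counter is within $\varepsilon$ of the number of times its update was applied. Therefore

$$\log_2x_j=a_j-\kappa b_j+O(\varepsilon)\qquad(0\le j\le m).$$

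For $j=0$ this gives $a_0/b_0=\kappa+O(1/b_0)$. Hence $b_ja_0/b_0=\kappa b_j+O(\varepsilon)$ for $j\ge1$. It follows that $\log_2x_j=y_j+O(\varepsilon)$, and so $P(y,2^y)=O(\varepsilon)$, with constants depending only on $P$. If this happens for every $\varepsilon$, then (1) holds by compactness of the cube.

Conversely, let $y$ satisfy (1), and let $\varepsilon\in(0,1)$. Perturb $s$ only by setting $w=\varepsilon/2$. As $\kappa$ is irrational, we can choose $a_j,b_j\in\mathbb N$ with $a_j-\kappa b_j$ arbitrarily close to $y_j$, for each $j\ge1$. Then take $b_0$ sufficiently large and $a_0=\lceil\kappa b_0\rceil$. The resulting state lies in $T$.

Thus (1) holds if and only if the instance is not robustly safe. ∎

### 6.2 Proof of Theorem 3

Let $P\in\mathbb Z[y_1,\dots,y_k]$. It is undecidable whether $P$ has a zero in $\mathbb N^k$ [14]. In parts (a) and (b), the matrix $M_i$ performs $y_i:=y_i+h$.

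**(a)** Use coordinates $(y,h,w)$, let $S=\{(0,1,0)\}$, and put

$$T=\{(y,1,w)\colon |w|<1,\text{ and }|P(y')|<1\text{ whenever }\|y'-y\|^2\le1-w^2\}.$$

An orbit from $B(S,1)$ that enters $T$ starts at a point $(\delta,1,w)$ with $\|\delta\|^2+w^2<1$, and reaches $y=n+\delta$. Taking $y'=n$ gives $|P(n)|<1$, so $P(n)=0$. Conversely, if $P(n)=0$, then $M^n$ maps $(0,1,w)$ into $T$ when $w<1$ is close enough to $1$. So $\mu\ge1$ if and only if $P$ has no zero in $\mathbb N^k$.

**(b)** Use coordinates $(y,h)$, let $S=\{(0,h)\colon h\ge1\}$, and put

$$T=\{(y,h)\colon h>0,\text{ and }|P(y')|<1\text{ whenever }\|y'-y/h\|\le1/h\}.$$

A point $(\delta,h)\in B(S,1)$ has $\|\delta\|<1$, and $M^n$ maps it to a point with $y/h=n+\delta/h$. If that point lies in $T$, then $P(n)=0$. Conversely, if $P(n)=0$, then $M^n(0,h)\in T$ for large $h$. So the instance is robustly safe if and only if $P$ has no zero in $\mathbb N^k$.

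**(c)** Roman'kov [20] proved that some direct power of the integer Heisenberg group contains a finitely generated submonoid with undecidable membership. Represent the group by unitriangular integer matrices, and let the generators of the submonoid act on matrices by left multiplication. For a group element $g$, take $S=\{I\}$ and $T=\{g\}$.

Suppose $g'(I+Z)=g$, with $g'$ in the submonoid and $\|Z\|<1$. Then $Z=(g')^{-1}g-I$ is an integer matrix, so $Z=0$. Hence the instance is robustly safe if and only if $g$ is not in the submonoid. ∎

By Corollary 12 and Theorem 3(a), for commuting unipotent matrices and singleton $S$ the inequality $\mu>1$ is decidable, while $\mu\ge1$ is not. In particular, no algorithm can output the margin as an exact algebraic number for all commuting systems. The corresponding question for a single matrix, raised in [10], is not settled here.
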